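\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\cL}{\mathcal{L}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[Limit Laws for Spacings Around an Order Statistic]{Limit Laws for Spacings Around a Central or Intermediate Order Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the adjacent spacings around the order statistic $X_{k:n}$ of a random sample from an arbitrary distribution when $k$ and $n-k$ tend to infinity. If one normalized spacing is asymptotically exponential, then any fixed number of them are asymptotically i.i.d.\ exponential and independent of $X_{k:n}$. We give a necessary and sufficient condition for this, and another for it to hold jointly with the usual normal limit of $X_{k:n}$. We also show that the limit law of asymptotically independent spacings is geometrically infinitely divisible and obeys a scaling relation determined by the ranks. If $k/n$ converges and $\min(k,n-k)/\log^2n\to\infty$, every such law arises from an absolutely continuous parent. In particular, for $k=np+O(\sqrt n)$ with $0<p<1$, the nonzero independent limits are exactly the Mittag-Leffler laws.
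\end{abstract}
\maketitle

\section{Introduction}
Consider a random sample of size $n$ from a cdf $F$, arranged as $X_{1:n}\le\cdots\le X_{n:n}$, and ranks $k=k_n$ with $k\to\infty$ and $n-k\to\infty$. This covers the central case, $k/n\to p\in(0,1)$, and the intermediate case, $k/n\to0$ or $1$. For constants $c_n>0$, we are interested in the joint limit law of the spacings
\[
Y_{j,n}=(X_{k+j:n}-X_{k+j-1:n})/c_n,\qquad j=0,\pm1,\pm2,\ldots.
\]
Nagaraja, Bharath and Zhang (2015, Theorems 1--3), referred to below as NBZ, gave sufficient conditions for any fixed number of them to be asymptotically i.i.d.\ exponential and independent of an asymptotically normal $X_{k:n}$. In the central case they assume a positive continuous pdf at the quantile, or a slightly weaker form of this. In the intermediate case they assume a von Mises condition.

We improve these theorems in two ways. (i) For every $F$ and every rank sequence as above, we replace their hypotheses by a necessary and sufficient condition. It turns out that an exponential limit for a single spacing already forces the whole Poisson structure, including independence from $X_{k:n}$. One consequence is that, for $k=np+o(\sqrt n)$, the conclusion of NBZ holds at almost every $p$ for every absolutely continuous $F$. (ii) We determine which other laws asymptotically independent spacings can have. Depending on the ranks, the limit must be Mittag-Leffler, semi-Mittag-Leffler, or just geometrically infinitely divisible. Each law in the relevant class does occur, provided $k/n$ converges and $\min(k,n-k)/\log^2n\to\infty$. This proviso holds for every central sequence.

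The earlier results known to us on these neighborhoods all start from a regularity assumption on $F$. Siddiqui (1960) and Pyke (1965) obtained gamma and exponential limits for central spacings. Teugels obtained a gamma limit for one intermediate spacing of higher order under a slight extension of the von Mises conditions (see NBZ, Section 4.1). Dembi\'nska et al.\ (2007) and Pakes (2009) proved Poisson limits for counts near $X_{k:n}$. Dabrowski et al.\ (2006) treated the different problem of observations near a fixed population quantile, assuming regular variation. For $X_{k:n}$ itself, the possible limit laws and their dependence on the ranks were found by Smirnov (1952), Chibisov (1964), and Balkema and de Haan (1978). Our classification is a counterpart of their work for spacings, and it uses the classical device of comparing two sample sizes. The link between independent spacings and subordinators is modeled on Kingman's (1964) description of the Cox processes that are renewal processes.

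Section 2 collects facts on uniform order statistics and random measures. Section 3 describes the structure of an arbitrary limit of the spacings. Section 4 gives the necessary and sufficient conditions (Theorem \ref{thm:exp}), and Section 5 classifies the independent limits (Theorem \ref{thm:class}). Section 6 contains examples and concluding remarks.

Let $Q(u)=\inf\{x:F(x)\ge u\}$, and let $\mu$ be the measure on $(0,1)$ with $\mu[u,v)=Q(v)-Q(u)$. We take $X_{i:n}=Q(U_{i:n})$, where the $U_{i:n}$ are standard uniform order statistics. Only sample sizes with $0<k<n$ are considered. Put
\[
p_n=\frac kn,\qquad \sigma_n=\sqrt{\frac{p_n(1-p_n)}{n}},\qquad m_n=n\sigma_n,\qquad V_n=\frac{U_{k:n}-p_n}{\sigma_n}.
\]
Since $m_n^2=k(n-k)/n$ lies between $\min(k,n-k)/2$ and $\min(k,n-k)$,
\begin{equation}\label{small}
m_n\to\infty,\qquad \sigma_n=p_n(1-p_n)/m_n=o(p_n(1-p_n)).
\end{equation}
The random variable (rv) $N$ is standard normal with pdf $\phi$, and $Z_j$, $j\in\mathbb Z$, are i.i.d.\ standard exponential rvs. Define $S_j$ by $S_0=0$ and $S_j-S_{j-1}=Z_j$. The $Z_j$ are independent of $N$ and of all random measures that appear with them. We write $\bY_n\dto\bY=(Y_j)$ when every fixed finite collection of the $Y_{j,n}$ converges jointly in distribution. Lebesgue measure is denoted by $\Leb$.

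\section{Preliminaries}
\subsection{The Uniform Parent}
The following is the density calculation of NBZ (Lemma 2), carried out for general ranks.

\begin{lemma}\label{lem:unif}
For fixed $r$, the law of $(V_n;\ n(U_{k+j:n}-U_{k+j-1:n}),\,-r<j\le r)$ converges in total variation to that of $(N;\ Z_j,\,-r<j\le r)$.
\end{lemma}
\begin{proof}
Fix $x$ and let $u=p_n+\sigma_nx$. The pdf of $V_n$ at $x$ is
\[
\frac{k\sigma_n}{u}\cdot\binom nk p_n^k(1-p_n)^{n-k}\cdot\Big(\frac u{p_n}\Big)^k\Big(\frac{1-u}{1-p_n}\Big)^{n-k}.
\]
By (\ref{small}), Stirling's formula and Taylor's formula, the three factors are asymptotic to $m_n$, $1/(\sqrt{2\pi}\,m_n)$ and $e^{-x^2/2}$. Given $U_{k:n}=u$, the spacings on the two sides are independent. The $r$ scaled spacings on the right have pdf
\[
\prod_{i=0}^{r-1}\frac{n-k-i}{n(1-u)}\cdot\Big(1-\frac{y_1+\cdots+y_r}{n(1-u)}\Big)_+^{n-k-r}\to e^{-(y_1+\cdots+y_r)},
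\]
because $n(1-u)\sim n-k$. The left side is handled in the same way, using $nu\sim k$. Scheff\'e's theorem completes the proof.
\end{proof}

\subsection{Random Measures}
Random measures are locally finite measures on $\mathbb R$, with the vague topology. Let $C_K^+$ be the class of nonnegative continuous functions with compact support. We use the following standard facts (Kallenberg, 2002, Chapters 12 and 16).
\begin{itemize}
\item[(a)] The law of $\xi$ is determined by $E\exp(-\int g\,d\xi)$, $g\in C_K^+$. It is also determined by the joint laws of the masses of bounded intervals.
\item[(b)] A sequence $\xi_n$ is relatively compact in distribution iff $\xi_n(B)$ is tight for each bounded interval $B$.
\item[(c)] The map $(\eta,s,t)\mapsto\eta[s,t)$ is continuous wherever $\eta\{s\}=\eta\{t\}=0$.
\end{itemize}
Write $\theta_t\eta(B)=\eta(B+t)$. We call $\xi$ stationary if $\theta_t\xi$ has the law of $\xi$ for all $t$. In that case $P(\xi\{t\}>0)=0$ for every $t$, by Fubini's theorem, since $\xi$ has only countably many atoms.

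\subsection{Subordinators and Geometric Infinite Divisibility}
A \emph{Laplace exponent} is a function
\[
\psi(\lambda)=\delta\lambda+\int_{(0,\infty)}(1-e^{-\lambda y})\,\nu(dy),\qquad\lambda\ge0,
\]
with $\delta\ge0$ and $\int\min(1,y)\,\nu(dy)<\infty$. The pair $(\delta,\nu)$ is unique. A function $\psi$ has this form iff $e^{-t\psi}$ is the Laplace transform of a probability law on $[0,\infty)$ for every $t>0$ (Feller, 1971, Section XIII.7). A nonzero $\psi$ is continuous, concave and strictly increasing.

The increments of a two-sided subordinator with exponent $\psi$ define a random measure $\xi^\psi$ with
\[
E\exp\Big(-\int g\,d\xi^\psi\Big)=\exp\Big(-\int\psi(g(t))\,dt\Big).
\]
It is stationary and has independent masses on disjoint intervals, so it is ergodic. The rvs $\xi^\psi[S_{j-1},S_j)$ are i.i.d.\ with Laplace transform $1/(1+\psi)$, and we denote their law by $\cL_\psi$.

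The laws $\cL_\psi$ are the geometrically infinitely divisible laws on $[0,\infty)$ of Klebanov et al.\ (1984). The choice $\psi(\lambda)=c\lambda^\alpha$, with $c>0$ and $0<\alpha\le1$, gives the Mittag-Leffler laws of Pillai (1990). They are exponential for $\alpha=1$ and have infinite mean otherwise. If $\psi(a^{1/\alpha}\lambda)=a\psi(\lambda)$ for all $\lambda$ and some $a>1$, the law is called semi-Mittag-Leffler; see Sandhya (1991).

\section{Spacings from an Arbitrary Parent}
\subsection{Joint Distribution of Spacings}
Let $\mu_n$ be the restriction of $\mu$ to $[p_n/2,(1+p_n)/2]$. We magnify it around the point $u=p_n+\sigma_nx$ by setting
\[
\xi_{n,x}(B)=\mu_n(p_n+\sigma_nx+B/n)/c_n,\qquad \xi_n=\xi_{n,N}.
\]
The restriction only serves to make these measures finite. By (\ref{small}), for bounded $x,s,t$ and large $n$ we have $\xi_{n,x}[s,t)=\{Q(u+t/n)-Q(u+s/n)\}/c_n$. Hence Lemma \ref{lem:unif} shows that the total variation distance between the laws of
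\begin{equation}\label{link}
(V_n;\ Y_{j,n},\,|j|\le r)\quad\text{and}\quad(N;\ \xi_n[S_{j-1},S_j),\,|j|\le r)
\end{equation}
tends to $0$ for each $r$.

The fluctuation of $U_{k:n}$ is $m_n$ times as large as a typical uniform spacing, and this makes $\xi_n$ nearly stationary. Indeed $\theta_t\xi_{n,x}=\xi_{n,x+t/m_n}$. So for bounded measurable $H$ and integrable $w$,
\begin{equation}\label{shift}
\Big|\int\{H(\theta_t\xi_{n,x})-H(\xi_{n,x})\}w(x)\,dx\Big|\le\sup|H|\int|w(x-t/m_n)-w(x)|\,dx\to0.
\end{equation}

\begin{theorem}\label{thm:struct}
Let $F$ be arbitrary and $k,n-k\to\infty$. The following hold, also along any subsequence.
\begin{enumerate}
\item[(a)] If $Y_{1,n}$ is tight, then $\xi_n$ is relatively compact in distribution.
\item[(b)] If $\xi_n\dto\xi$, then $\xi$ is stationary and $\bY_n\dto(\xi[S_{j-1},S_j))_{j\in\mathbb Z}$.
\item[(c)] The law of a stationary $\xi$ is determined by that of $(\xi[S_{j-1},S_j))_{j\ge1}$.
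\end{enumerate}
Consequently, $\bY_n$ converges in distribution iff $\xi_n$ does.
\end{theorem}
\begin{proof}
(a) For $t,y>0$ we have $P(\xi_n[0,S_1)>y)\ge e^{-t}P(\xi_n[0,t)>y)$. By (\ref{link}), $\xi_n[0,t)$ is tight for every $t$. By (\ref{shift}) with $w=\phi$, the same is true of $\xi_n[s,s+t)$ for every $s$.

(b) Stationarity follows from (\ref{shift}) with $w=\phi$ and $H$ continuous. Almost surely no $S_j$ is an atom of $\xi$, so (\ref{link}) and the continuous mapping theorem give the limit of $\bY_n$.

(c) Fix $\lambda_1,\ldots,\lambda_d\ge0$, and for $\mathbf t\in(0,\infty)^d$ let
\[
A(\mathbf t)=E\exp\Big\{-\sum_{i=1}^d\lambda_i\,\xi[t_1+\cdots+t_{i-1},\,t_1+\cdots+t_i)\Big\}.
\]
This function is bounded and continuous. Let $T_1,\ldots,T_d$ be the sums of the $\xi[S_{j-1},S_j)$, $j\ge1$, over consecutive blocks of lengths $r_1,\ldots,r_d\ge1$. Then
\begin{equation}\label{blocks}
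E\exp\Big(-\sum_i\lambda_iT_i\Big)=\int A(\mathbf t)\prod_{i=1}^d\frac{t_i^{r_i-1}e^{-t_i}}{(r_i-1)!}\,d\mathbf t.
\end{equation}
Up to sign, these numbers are the Taylor coefficients at $(1,\ldots,1)$ of the Laplace transform of $A$, which is analytic on $(0,\infty)^d$. They therefore determine $A$. This determines the law of $\xi$ on $[0,\infty)$, and by stationarity on $\mathbb R$.

Finally, if $\bY_n$ converges, then $\xi_n$ is relatively compact by (a) and has only one limit law by (b) and (c). The converse is (b).
\end{proof}

\subsection{Asymptotic Independence of the Order Statistic and the Spacings}
When the spacings are asymptotically independent of each other, their independence from $X_{k:n}$ needs no further assumption.

\begin{theorem}\label{thm:indep}
Let $F$ be arbitrary and $k,n-k\to\infty$. Suppose $\bY_n\dto\bY$, where the $Y_j$ are independent. Then there is a Laplace exponent $\psi$ such that the following hold.
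\begin{enumerate}
\item[(a)] Every $Y_j$ has the law $\cL_\psi$, and $\xi_n\dto\xi^\psi$.
\item[(b)] For bounded continuous $H$ and integrable $w$,
\begin{equation}\label{mix}
\int H(\xi_{n,x})w(x)\,dx\to EH(\xi^\psi)\int w(x)\,dx.
\end{equation}
\item[(c)] $(V_n,\bY_n)\dto(N,\bY)$ with $N$ independent of $\bY$. For every bounded continuous function $h$ of finitely many coordinates,
\begin{equation}\label{indep}
\sup_x\big|E[h(\bY_n)1\{X_{k:n}\le x\}]-Eh(\bY)\,P(X_{k:n}\le x)\big|\to0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem \ref{thm:struct}, $\xi_n\dto\xi$ and we may take $Y_j=\xi[S_{j-1},S_j)$. These rvs have a common law because $\xi$ is stationary. Define $\psi\ge0$ by $Ee^{-\lambda Y_1}=1/(1+\psi(\lambda))$. By independence and (\ref{blocks}) with $d=1$,
\[
\int_0^\infty Ee^{-\lambda\xi[0,t)}\frac{t^{r-1}e^{-t}}{(r-1)!}\,dt=(1+\psi(\lambda))^{-r}=\int_0^\infty e^{-t\psi(\lambda)}\frac{t^{r-1}e^{-t}}{(r-1)!}\,dt
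\]
for all $r\ge1$. The uniqueness argument following (\ref{blocks}) gives $Ee^{-\lambda\xi[0,t)}=e^{-t\psi(\lambda)}$ for all $t$. Hence $\psi$ is a Laplace exponent. Now $\xi$ and $\xi^\psi$ both produce i.i.d.\ $\cL_\psi$ sequences, so they have the same law by Theorem \ref{thm:struct}(c).

(b) We may assume $EH(\xi^\psi)=0$. By approximation in $L^1$, we may also assume $|w|\le K\phi$ for a constant $K$. The function $H_T(\eta)=T^{-1}\int_0^TH(\theta_t\eta)\,dt$ is bounded and continuous. By (\ref{shift}) and (a),
\begin{align*}
\limsup_n\Big|\int H(\xi_{n,x})w(x)\,dx\Big|&=\limsup_n\Big|\int H_T(\xi_{n,x})w(x)\,dx\Big|\\
&\le K\lim_nE|H_T(\xi_n)|=K\,E|H_T(\xi^\psi)|.
\end{align*}
The last quantity tends to $0$ as $T\to\infty$ by the mean ergodic theorem.

(c) Taking $w=\phi1_{(-\infty,v]}$ in (\ref{mix}) shows that $(N,\xi_n)\dto(N,\xi^\psi)$ with independent components. The first claim follows from (\ref{link}) and the continuous mapping theorem. For the second, we may take $h\ge0$. The monotone functions $v\mapsto E[h(\bY_n)1\{V_n\le v\}]$ converge on $[-\infty,\infty]$ to the continuous function $Eh(\bY)P(N\le v)$, hence uniformly. The same holds with $h=1$. Since $\{X_{k:n}\le x\}=\{V_n\le(F(x)-p_n)/\sigma_n\}$, this proves (\ref{indep}).
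\end{proof}

\section{The Exponential Case}
By Theorem \ref{thm:struct}, i.i.d.\ standard exponential spacings correspond to $\xi=\Leb$. To express this in terms of the parent, define
\[
R_n(x,t)=\frac{Q(p_n+\sigma_nx+t/n)-Q(p_n+\sigma_nx)}{c_n},\qquad X_n^*=\frac{X_{k:n}-Q(p_n)}{m_nc_n}.
\]
For bounded $x$ and $t>0$, and large $n$, we have $R_n(x,t)=\xi_{n,x}[0,t)$. With the constants $c_n$ of NBZ, the normalization in $X_n^*$ is asymptotically the one used in their Theorems 2(a) and 3.

\begin{theorem}\label{thm:exp}
Let $F$ be arbitrary, $k,n-k\to\infty$, and $c_n>0$.
\begin{enumerate}
\item[(a)] The following are equivalent.
\begin{enumerate}
\item[(i)] For some $r\ge1$, $(X_{k+r:n}-X_{k:n})/c_n$ converges in distribution to a rv with mean $r$ and variance at most $r$.
\item[(ii)] $\bY_n\dto(Z_j)_{j\in\mathbb Z}$, and the spacings are asymptotically independent of $X_{k:n}$ in the sense of (\ref{indep}).
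\item[(iii)] For all $C,t>0$,
\begin{equation}\label{crit0}
\int_{-C}^C\min\{1,|R_n(x,t)-t|\}\,dx\to0.
\end{equation}
\end{enumerate}
\item[(b)] The joint convergence
\begin{equation}\label{joint}
(X_n^*,\bY_n)\dto(N,(Z_j)_{j\in\mathbb Z}),
\end{equation}
with all components of the limit independent, holds iff for all $C,t>0$,
\begin{equation}\label{crit1}
\int_{-C}^C|R_n(x,t)-t|\,dx\to0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Clearly (ii) implies (i). Note that (iii) says exactly that $\xi_n[0,t)\to t$ in probability for each $t>0$.

Assume (i). Then $Y_{1,n}$ is tight, so $\xi_n$ is relatively compact. Let $\xi$ be a subsequential limit. It is stationary, and the limit in (i) has the law of $D=\xi[0,S_r)$. By stationarity, $E\xi[0,t)=\rho t$ for some $\rho\in[0,\infty]$. From $ED=r$ we get $\rho=1$, that is, $E(D\mid S_r)=S_r$. Therefore
\[
r\ge\operatorname{Var}D=\operatorname{Var}S_r+E(D-S_r)^2=r+E(D-S_r)^2,
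\]
and $D=S_r$ almost surely. Since $S_r$ is independent of $\xi$ and has a positive pdf on $(0,\infty)$, we have $P(\xi[0,t)=t)=1$ for almost every $t>0$. Monotonicity in $t$ and stationarity give $\xi=\Leb$ almost surely. Thus $\xi_n\dto\Leb$, and (iii) follows.

Assume (iii). By (\ref{shift}), $\xi_n[s,s+t)\to t$ in probability for all $s$ and all $t>0$. Conditioning on the $S_j$ shows that $\xi_n[S_{j-1},S_j)\to Z_j$ in probability. Now (\ref{link}) and Theorem \ref{thm:indep}(c) give (ii).

(b) Let $g_n(x)=\{Q(p_n+\sigma_nx)-Q(p_n)\}/(m_nc_n)$. This function is nondecreasing, $g_n(0)=0$, and $X_n^*=g_n(V_n)$. Since $R_n(x,t)=m_n\{g_n(x+t/m_n)-g_n(x)\}$, for $a<b$ we have
\[
\int_a^bR_n(x,t)\,dx=m_n\int_b^{b+t/m_n}g_n(x)\,dx-m_n\int_a^{a+t/m_n}g_n(x)\,dx.
\]
Hence
\begin{equation}\label{sandwich}
g_n(b)-g_n(a+t/m_n)\le\frac1t\int_a^bR_n(x,t)\,dx\le g_n(b+t/m_n)-g_n(a).
\end{equation}

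Assume (\ref{crit1}). For $0<\varepsilon<b-a$ and large $n$, (\ref{sandwich}) gives
\[
\int_a^{b-\varepsilon}R_n(x,1)\,dx\le g_n(b)-g_n(a)\le\int_{a-\varepsilon}^bR_n(x,1)\,dx.
\]
So $g_n(x)\to x$ for all $x$, and by monotonicity the convergence is locally uniform. Thus $X_n^*-V_n\to0$ in probability. Part (a) and Theorem \ref{thm:indep}(c) now give (\ref{joint}).

Conversely, assume (\ref{joint}). If $g_n(x)\ge x+\varepsilon$ along a subsequence, then $P(X_n^*\ge x+\varepsilon)\ge P(V_n\ge x)$ along it. This is impossible for $\varepsilon>0$, since both rvs are asymptotically standard normal. The case $g_n(x)\le x-\varepsilon$ is excluded in the same way. Hence $g_n(x)\to x$ locally uniformly, and (\ref{sandwich}) gives $\int_{-C}^C(R_n-t)\,dx\to0$. By part (a), (\ref{crit0}) holds. As $0\le(t-R_n)_+\le t$, it gives $\int_{-C}^C(t-R_n)_+\,dx\to0$. The identity $|R_n-t|=(R_n-t)+2(t-R_n)_+$ yields (\ref{crit1}).
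\end{proof}

In the central case the criterion removes the continuity assumption on the pdf. Below, $|\mu-\kappa\Leb|$ is the total variation measure of $\mu-\kappa\Leb$.

\begin{corollary}\label{cor:leb}
Let $0<p<1$ and $k=np+o(\sqrt n)$. Suppose that, for some $\kappa\in(0,\infty)$,
\begin{equation}\label{lebpt}
|\mu-\kappa\Leb|\,([p-h,p+h])=o(h)\quad\text{as }h\downarrow0.
\end{equation}
Then (\ref{joint}) holds with $c_n=\kappa/n$, and $Q(p_n)$ may be replaced by $Q(p)$ in $X_n^*$. If $F$ is absolutely continuous with pdf $f$, then (\ref{lebpt}) holds for almost every $p$, with $\kappa=1/f(Q(p))$.
\end{corollary}
\begin{proof}
With $u=p_n+\sigma_nx$ we have $|R_n(x,t)-t|\le(n/\kappa)\,|\mu-\kappa\Leb|\,([u,u+t/n))$. Let $h_n=|p_n-p|+C\sigma_n+t/n=O(\sigma_n)$. By Fubini's theorem,
\[
\int_{-C}^C|R_n(x,t)-t|\,dx\le\frac{t}{\kappa\sigma_n}\,|\mu-\kappa\Leb|\,([p-h_n,p+h_n])\to0.
\]
Also $Q(p_n)-Q(p)=O(|p_n-p|)=o(m_nc_n)$. This proves the first assertion.

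At almost every $p$, the density of the absolutely continuous part of $\mu$ has a Lebesgue point and the singular part has derivative zero. At such points (\ref{lebpt}) holds with $Q'(p)$ in place of $\kappa$. If $F$ is absolutely continuous, the set where $F'=f\in(0,\infty)$ has probability one. It therefore contains $Q(p)$ for almost every $p$, and then $Q'(p)=1/f(Q(p))\in(0,\infty)$.
\end{proof}

\subsection{Remarks - The Exponential Case}
Statement (i) holds whenever one spacing of order $r$ has the limit law of $S_r$. Thus any theorem giving such a gamma limit extends, with no new assumption, to the joint statement (ii). The same is true of Poisson limits for counts. Suppose $F$ is continuous and, for each $\lambda>0$, the interval $(X_{k:n},X_{k:n}+\lambda c_n)$ contains no observation with probability tending to $e^{-\lambda}$. Then (i) holds with $r=1$.

Conditions (\ref{crit0}) and (\ref{crit1}) are different. Take $Q(u)=u+1\{u>p\}$, $k=\lfloor np\rfloor$ and $c_n=1/n$. Then $R_n(x,t)=t$ except on an interval of length $t/m_n$, where it equals $t+n$. So (\ref{crit0}) holds and (\ref{crit1}) fails. The spacings have a Poisson limit although the support of $F$ has a gap at the quantile.

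\section{The General Independent Case}
\subsection{The Possible Limit Laws}
A sample of size $n$ explores $Q$ at distances of order $\sigma_n$ from $p_n$. When two sample sizes explore the same region, the limit must be consistent with both scales. We call $a\in(0,\infty)$ an \emph{overlap ratio} if there is a sequence of pairs $(n,l)$, tending to infinity, along which
\begin{equation}\label{overlap}
l/n\to a,\qquad|p_l-p_n|=O(\sigma_l+\sigma_n).
\end{equation}
Since $u(1-u)$ is Lipschitz, (\ref{small}) and (\ref{overlap}) imply
\begin{equation}\label{ratio}
\frac{p_l(1-p_l)}{p_n(1-p_n)}\to1,\qquad\frac{\sigma_l}{\sigma_n}\to a^{-1/2}.
\end{equation}

Let $\Gamma$ be the smallest closed multiplicative subgroup of $(0,\infty)$ containing all overlap ratios. It depends only on the ranks. We call a nonzero Laplace exponent $\psi$ \emph{$\Gamma$-stable} if, for some $\alpha\in(0,1]$,
\begin{equation}\label{stable}
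\psi(a^{1/\alpha}\lambda)=a\psi(\lambda)\qquad\text{for all }a\in\Gamma,\ \lambda\ge0.
\end{equation}
There are three kinds of closed subgroups.
\begin{itemize}
\item If $\Gamma=(0,\infty)$, then (\ref{stable}) means that $\cL_\psi$ is Mittag-Leffler.
\item If $\Gamma=\{a^j:j\in\mathbb Z\}$ with $a>1$, it means that $\cL_\psi$ is semi-Mittag-Leffler with this $a$.
\item If $\Gamma=\{1\}$, it imposes no restriction on $\cL_\psi$.
\end{itemize}

\begin{theorem}\label{thm:class}
Let $k,n-k\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that, for some $F$ and $c_n>0$, $\bY_n\dto\bY$, where the $Y_j$ are independent and not all almost surely zero. Then their common law is $\cL_\psi$ with a $\Gamma$-stable $\psi$.
\item[(b)] Suppose that $k/n$ converges and $\min(k,n-k)/\log^2n\to\infty$. Then for every $\Gamma$-stable $\psi$ there are an absolutely continuous $F$ and constants $c_n>0$ such that $\bY_n\dto\bY$, where the $Y_j$ are i.i.d.\ with law $\cL_\psi$.
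\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Theorem \ref{thm:indep} provides a nonzero $\psi$. Let $a\ne1$ be an overlap ratio. By (\ref{ratio}), we may pass to a subsequence of the pairs in (\ref{overlap}) along which $(p_l-p_n)/\sigma_n$ has a finite limit and $c_n/c_l\to\beta\in[0,\infty]$. Put
\[
W=(p_l-p_n+\sigma_lN)/\sigma_n.
\]
The pdf of $W$ converges in $L^1$ to a normal pdf, so (\ref{mix}) gives $\xi_{n,W}\dto\xi^\psi$. Since $p_l+\sigma_lN=p_n+\sigma_nW$, with probability tending to one
\[
\xi_l[0,1)=(c_n/c_l)\,\xi_{n,W}[0,n/l).
\]
Here $\xi_l[0,1)\dto\xi^\psi[0,1)$ and $\xi_{n,W}[0,n/l)\dto\xi^\psi[0,1/a)$. Neither limit is almost surely zero, so $0<\beta<\infty$. Comparing Laplace transforms gives
\[
\psi(\beta\lambda)=a\psi(\lambda),\qquad\lambda\ge0.
\]
Replacing $a$ and $\beta$ by their reciprocals if necessary, we may assume that both exceed $1$. Concavity gives $a\le\beta$, so $\alpha=\log a/\log\beta$ lies in $(0,1]$. From $\psi(\beta^j)=a^j\psi(1)$ and monotonicity,
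\[
\alpha=\lim_{\lambda\to\infty}\log\psi(\lambda)/\log\lambda.
\]
Thus $\alpha$ is the same for all overlap ratios other than $1$. For this $\alpha$, the numbers $a$ satisfying the identity in (\ref{stable}) form a closed group, which therefore contains $\Gamma$.
\end{proof}

\subsection{Construction of the Parent}
For part (b) we choose the jumps of $Q$ at random and then fix one realization. The resulting $F$ is nonrandom and does not depend on $n$. The next lemma reduces the problem to the choice of a jump intensity.

\begin{lemma}\label{lem:build}
Assume the rank conditions of Theorem \ref{thm:class}(b), and let $\psi$ be a Laplace exponent and $c_n>0$. Let $\Lambda(u,dy)$ be a kernel from $(0,1)$ to $(0,\infty)$ with $\sup_u\int\min(1,y)\,\Lambda(u,dy)<\infty$. Suppose that for all $C,\lambda>0$,
\begin{equation}\label{kernel}
\Psi_n(u,\lambda):=\frac1n\int(1-e^{-\lambda y/c_n})\,\Lambda(u,dy)\to\psi(\lambda)
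\end{equation}
uniformly for $|u-p_n|\le C\sigma_n$. Then $\xi_n\dto\xi^\psi$ for some absolutely continuous $F$.
\end{lemma}
\begin{proof}
Let $(u_i,y_i)$ be the points of a Poisson process with intensity $du\,\Lambda(u,dy)$. The measure $\mu^0=\sum y_i\delta_{u_i}$ is almost surely finite, and its restrictions to disjoint sets are independent. Define $\xi^0_{n,x}$ from $\mu^0$ as $\xi_{n,x}$ was defined from $\mu$. For $g\in C_K^+$ vanishing outside $(-T,T)$, let
\[
A_n(g)=\int\exp\Big(-\int g\,d\xi^0_{n,x}\Big)\phi(x)\,dx.
\]
For fixed $x$ and large $n$, the exponential formula for Poisson processes gives
\[
E\exp\Big(-\int g\,d\xi^0_{n,x}\Big)=\exp\Big\{-\int_{-T}^T\Psi_n(p_n+\sigma_nx+t/n,\,g(t))\,dt\Big\}.
\]
Since $\Psi_n$ is monotone in $\lambda$, (\ref{kernel}) and dominated convergence show that $EA_n(g)\to\exp\{-\int\psi(g(t))\,dt\}$.

Split the integral defining $A_n(g)$ over the intervals $2Ti\le m_nx<2T(i+1)$, $i\in\mathbb Z$. The $i$th term lies in $[0,\pi_i]$, where $\pi_i\le T/m_n$ is the normal probability of the interval. Thus $\sum\pi_i^2\le T/m_n$. This term depends only on the restriction of $\mu^0$ to
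\[
\big(p_n+(2i-1)T/n,\ p_n+(2i+3)T/n\big).
\]
So the terms with even $i$ are independent, as are those with odd $i$. Hoeffding's (1963) inequality bounds the probability that a sum of independent rvs with ranges $[0,\pi_i]$ deviates from its mean by more than $\varepsilon$ by $2\exp(-2\varepsilon^2/\sum\pi_i^2)$. Hence
\[
P(|A_n(g)-EA_n(g)|>2\varepsilon)\le4\exp(-2\varepsilon^2m_n/T).
\]
These bounds are summable because $m_n/\log n\to\infty$. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{as}
A_n(g)\to\exp\Big\{-\int\psi(g(t))\,dt\Big\}.
\end{equation}

Choose a countable class $\mathcal G\subset C_K^+$, closed under multiplication by positive rationals, which for each integer $T$ contains a uniformly dense subset of the functions in $C_K^+$ supported by $[-T,T]$. Fix a finite realization of $\mu^0$ for which (\ref{as}) holds for all $g\in\mathcal G$. Now only $N$ is random in $\xi^0_{n,N}$, and $A_n$ is its Laplace functional. Applying (\ref{as}) to small multiples of a $g$ that exceeds $1$ on a given bounded interval shows that the mass of that interval is tight. So the sequence is relatively compact, and (\ref{as}) identifies its limit points. Thus $\xi^0_{n,N}\dto\xi^\psi$.

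It remains to obtain absolute continuity. Let $J_n=\{u:|u-p_n|\le\sqrt{m_n}\,\sigma_n\}$. Since $\sqrt{m_n}\,\sigma_n\to0$, each $u\ne\lim p_n$ lies in only finitely many $J_n$. Hence $q(u)=\inf(\{1\}\cup\{c_n:u\in J_n\})$ is positive almost everywhere. Define the quantile function
\[
Q(u)=\mu^0(0,u)+\int_0^uq(v)\,dv.
\]
For fixed $x,T$ and large $n$, the second term adds at most $2T/n$ to $\xi^0_{n,x}[-T,T]$. Therefore $\xi_n\dto\xi^\psi$. Finally, $\int_{Q^{-1}(B)}q\le\Leb(B)$ for intervals $B$, and hence for Borel sets. So $Q^{-1}(B)$ is a null set whenever $B$ is, and $F$ is absolutely continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}(b)]
By Theorem \ref{thm:struct}(b), it is enough to find a kernel satisfying the hypotheses of Lemma \ref{lem:build}.

\smallskip
\emph{Case 1: $\Gamma\ne\{1\}$.} By (\ref{stable}), $\psi(\lambda)/\lambda^\alpha$ is a continuous periodic function of $\log\lambda$, and so it is bounded. If $\alpha=1$, it is also monotone by concavity, hence constant. Then $\cL_\psi$ is exponential and a uniform parent suffices.

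Let $\alpha<1$. Then $\delta=\lim_{\lambda\to\infty}\psi(\lambda)/\lambda=0$. For $s>0$ define $\nu_s$ by $\int h\,d\nu_s=s\int h(s^{-1/\alpha}y)\,\nu(dy)$. The corresponding exponent is $s\psi(s^{-1/\alpha}\lambda)$, so $\nu_s=\nu$ for $s\in\Gamma$. Since $(1-e^{-1})\nu_s[y,\infty)\le s\psi(s^{-1/\alpha}/y)$, there is a constant $K$ with
\begin{equation}\label{tail}
\nu_s[y,\infty)\le Ky^{-\alpha}\qquad\text{for all }s,y>0.
\end{equation}
For $u\in(0,1)$ and $i\in\mathbb Z$, let $l(u,i)$ be the smallest sample size $l$ that minimizes
\[
|\log l-i|+|u-p_l|/\sigma_l.
\]
Let $\omega(z)=(1-|z|)_+$, so that $\sum_i\omega(z+i)=1$ for all $z$. Put $c_n=n^{-1/\alpha}$ and
\[
\Lambda(u,dy)=\sum_{i\in\mathbb Z}\omega(\alpha\log y+i)\,\nu_{l(u,i)}(dy).
\]
By (\ref{tail}), $\int\min(1,y)\,\Lambda(u,dy)\le K\sum_ie^{1+i}\min(1,e^{(1-i)/\alpha})$, which is finite because $\alpha<1$.

Fix $\lambda$ and let $B(\tau,s)=\int(1-e^{-\lambda y})\,\omega(\alpha\log y+\tau)\,\nu_s(dy)$. This function is jointly continuous, and $B(\tau,s)=B(\tau,1)$ for $s\in\Gamma$. A change of variable gives
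\[
\Psi_n(u,\lambda)=\sum_iB(i-\log n,\ l(u,i)/n),\qquad\psi(\lambda)=\sum_iB(i-\log n,\ 1).
\]
By (\ref{tail}), $B(\tau,s)\le Ke^{1+\tau}\min(1,\lambda e^{(1-\tau)/\alpha})$. So in both sums the terms with $|i-\log n|>M$ contribute an amount that tends to $0$ as $M\to\infty$, uniformly in $n$ and $u$.

Now let $|i-\log n|\le M$, $|u-p_n|\le C\sigma_n$ and $l=l(u,i)$. Comparing $l$ with the candidate $n$ shows that the minimum is at most $M+C$. Hence
\[
|\log(l/n)|\le2M+C,\qquad|p_l-p_n|\le(M+C)(\sigma_l+\sigma_n).
\]
These ratios $l/n$ stay in a compact subset of $(0,\infty)$, and each of their limit points as $n\to\infty$ is an overlap ratio. So their distance from $\Gamma$ tends to $0$, uniformly in such $u$ and $i$. By uniform continuity of $B$ on compact sets, the remaining terms of the two sums, at most $2M+1$ in number, differ by $o(1)$ uniformly. This proves (\ref{kernel}).

\smallskip
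\emph{Case 2: $\Gamma=\{1\}$.} For integers $L\ge4$, let $\zeta_L=\min(\xi^\psi[0,1/L),L)$ and $\psi_L(\lambda)=L\,E(1-e^{-\lambda\zeta_L})$. Then
\begin{equation}\label{psiL}
\psi_L(\lambda)\le\min(L,\lambda L^2),\qquad|\psi_L(\lambda)-L(1-e^{-\psi(\lambda)/L})|\le Le^{-\lambda L}.
\end{equation}
Hence $\psi_L\to\psi$ locally uniformly on $(0,\infty)$.

Since $1$ is the only overlap ratio, for each $L$ there is an $n_L$ with the following property. If $l\ge n_L$, $j\le l$ and $|p_j-p_l|\le L(\sigma_j+\sigma_l)$, then $j/l\notin(L^{-3},1-1/L)$. Take the $n_L$ strictly increasing, with $n_L\ge L^3$. For $l\ge n_4$ put
\[
L_l=\max\{L:n_L\le l\},\qquad I_l=\{u:|u-p_l|\le L_l\sigma_l\},
\]
and let $I_l$ be empty for $l<n_4$. Then $L_l$ is nondecreasing and tends to infinity, $L_l\le l^{1/3}$, and
\begin{equation}\label{sep}
j\le l,\ I_j\cap I_l\ne\emptyset\quad\Longrightarrow\quad j/l\ge1-1/L_l\ \text{ or }\ j/l\le L_l^{-3}.
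\end{equation}

Call $l$ \emph{active at $u$} if $u\in I_l$ and $u\notin I_j$ for $l/2\le j<l$. Any two indices active at $u$ differ by a factor greater than $2$. Put $c_n=n^{-2}$ and, on $(0,\infty)$,
\[
\Lambda(u,dy)=\sum_{l\text{ active at }u}l\,L_l\,P(l^{-2}\zeta_{L_l}\in dy).
\]
Then $\int y\,\Lambda(u,dy)\le\sum L_l^2/l\le\sum l^{-1/3}$, where the sums run over the active indices. This is bounded in $u$ by a geometric series. Moreover,
\begin{equation}\label{active}
\Psi_n(u,\lambda)=\sum_{l\text{ active at }u}\frac ln\,\psi_{L_l}(\lambda n^2/l^2).
\end{equation}

Let $|u-p_n|\le C\sigma_n$, with $n$ so large that $L_n\ge C$. Then $u\in I_n$. Let $l^*$ be the smallest $l\ge n/2$ with $u\in I_l$. By (\ref{sep}), $1-1/L_n\le l^*/n\le1$. This index is active at $u$. Indeed, if $l^*/2\le j<l^*$ and $u\in I_j$, then $j/n\ge1/4$, so (\ref{sep}) gives $j/n\ge3/4$, contrary to the choice of $l^*$. The term $l^*$ of (\ref{active}) tends to $\psi(\lambda)$ uniformly in $u$.

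An active $l<l^*$ has $l<n/2$, so $l/n\le L_n^{-3}$ by (\ref{sep}). By (\ref{psiL}) its term is at most $L_nl/n$, and these terms sum to at most $2L_n^{-2}$. An active $l>l^*$ has $l>3n/2$, so $n/l\le L_l^{-3}\le L_n^{-3}$. Its term is at most $\lambda L_l^2n/l\le\lambda(n/l)^{1/3}$, and these terms sum to at most $5\lambda/L_n$. This proves (\ref{kernel}).
\end{proof}

For the usual rank sequences the classification takes the following form.

\begin{corollary}\label{cor:ml}
Consider the laws, other than the point mass at $0$, that occur for some $F$ and $c_n$ as the common limit law of asymptotically independent spacings $Y_{j,n}$.
\begin{enumerate}
\item[(a)] If $k=np+O(\sqrt n)$ with $0<p<1$, they are exactly the laws with Laplace transform $1/(1+c\lambda^\alpha)$, where $c>0$ and $0<\alpha\le1$.
\item[(b)] If $k$ or $n-k$ is regularly varying in $n$ with index $\gamma\in(0,1)$, they are exactly the laws $\cL_\psi$ with $\psi$ nonzero.
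\end{enumerate}
\end{corollary}
\begin{proof}
The rank conditions of Theorem \ref{thm:class}(b) hold in both cases. In (a), the pairs $(n,\lfloor an\rfloor)$ satisfy (\ref{overlap}) for every $a>0$, so $\Gamma=(0,\infty)$. In (b), the first ratio in (\ref{ratio}) tends to $a^{\gamma-1}$ when $l/n\to a$, so $\Gamma=\{1\}$.
\end{proof}

\subsection{Remarks - The General Independent Case}
All three kinds of group occur among central sequences. Corollary \ref{cor:ml}(a) gives $\Gamma=(0,\infty)$. For $k=\lfloor np+n^{3/4}\rfloor$ we have $\Gamma=\{1\}$, because $|p_l-p_n|$ has order $n^{-1/4}$ when $l/n\to a\ne1$. For the third kind, let $d_n$ be $\lfloor\log_4n\rfloor$ plus the fractional part of $\log_2n$, and let $k=\lfloor n/2+n/d_n\rfloor$ for large $n$. Then (\ref{overlap}) forces $d_l-d_n\to0$, so $\log_2a$ is an integer. The pairs $(4^i,2\cdot4^i)$ show that $2$ is an overlap ratio, and hence $\Gamma=\{2^j:j\in\mathbb Z\}$.

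Theorem 1(b) of NBZ derives i.i.d.\ Weibull limits $Z_j^\theta$ from two conditions on $Q$, for every sequence with $k/n\to p$. Such a limit has finite mean. Taking $k=\lfloor np\rfloor$ in Corollary \ref{cor:ml}(a) shows that it must be exponential. Thus their two conditions can hold together only when $\theta=1$, and for these ranks no other hypothesis on $F$ can produce independent Weibull limits with $\theta\ne1$.

\section{Discussion}
\subsection{Examples}
Let $A\subset(0,1)$ be a Borel set such that both $A$ and its complement meet every subinterval in positive measure, and let $Q(u)=u+\Leb(A\cap(0,u))$. The hypotheses of Theorem 2(a) of NBZ imply that $(Q(v)-Q(u))/(v-u)$ has a limit as $u,v\to p$. Here this fails at every $p$, since $Q'=1$ and $Q'=2$ both hold on dense sets. By Corollary \ref{cor:leb}, the conclusion of that theorem nevertheless holds at almost every $p$.

Next let $F(x)=1-1/\log x$ for $x\ge e$. This cdf is in no extreme value domain of attraction, so the von Mises conditions fail. Take $j=n-k\to\infty$ with $j/n\to0$. We have $Q(u)=\exp\{1/(1-u)\}$, and $(\log Q')'(u)\sim(n/j)^2$ uniformly for $|u-p_n|\le C\sigma_n$. Therefore, uniformly for bounded $x<x'$,
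\[
\log\{R_n(x',t)/R_n(x,t)\}\sim(x'-x)\,nj^{-3/2}.
\]
If $j/n^{2/3}\to\infty$, then (\ref{crit1}) holds with $c_n=Q'(p_n)/n$. Otherwise (\ref{crit0}) fails for every choice of $c_n$. So Theorem \ref{thm:exp} gives the exact range of upper intermediate ranks for which the Poisson limit holds.

Finally let $Q(u)=\operatorname{sgn}(u-p)|u-p|^\theta$ with $\theta>0$, $k=np+o(\sqrt n)$, and $c_n=\theta\sigma_n^{\theta-1}/n$. For $x\ne0$ we have $\xi_{n,x}\to|x|^{\theta-1}\Leb$, so Theorem \ref{thm:struct} gives $\bY_n\dto(|N|^{\theta-1}Z_j)_{j\in\mathbb Z}$. At such a zero or pole of the pdf, the limiting spacings share a random scale factor.

\subsection{Inferential Implications}
Under (\ref{crit1}), for fixed $r,s\ge0$ with $r+s\ge1$,
\[
\frac{X_{k:n}-Q(p_n)}{m_n(X_{k+r:n}-X_{k-s:n})}\dto\frac{N}{S_{r+s}}.
\]
The limit is free of $F$. This is the pivot discussed by NBZ, following Siddiqui (1960). The resulting confidence intervals are therefore asymptotically valid whenever (\ref{crit1}) holds. In particular, with $k=np+o(\sqrt n)$, they are valid for almost every quantile of every absolutely continuous distribution.

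\subsection{Concluding Remarks}
Our results concern a fixed number of spacings and rest on (\ref{shift}), which needs $m_n\to\infty$. They do not cover the extreme case, where $k$ or $n-k$ stays bounded. The additional rank conditions of Theorem \ref{thm:class}(b) are used only in Lemma \ref{lem:build}: the growth condition in the Borel--Cantelli step, and the convergence of $k/n$ to make $F$ absolutely continuous. We have not determined whether every $\Gamma$-stable exponent is attained when the growth condition fails.

\end{document}
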